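# Who Will Be the Control Group? Political competition when neighbors face the same threat

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Fishman and Klunover (2020), prevention hides with probability $y$ whether it was needed, and an informed incumbent facing backward looking voters acts when the probability of disaster exceeds $(1-y)/(2-y)$. We ask what happens when $n$ incumbents on a connected network face the same threat, so that one who does not act exposes her neighbors. We assume that $0<y<1$, that disaster is less likely than not, and that it is rare enough to keep any uninformed incumbents from acting. As the errors in informed incumbents' risk assessments vanish, all equilibria converge to a common threshold $(k-y)/(2k-y)$. When all incumbents are informed, the values of $k$ generated by error distributions are exactly those between the network's fractional chromatic number and $n$. With independent errors, $k$ is at most the reciprocal of the first positive root of the alternating independence polynomial. This bound is attained if and only if the network is chordal, and the error distribution is irrelevant if and only if the network is complete. Weighted versions hold when incumbents may be uninformed.

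## 1. Introduction

We study several incumbent politicians whose jurisdictions are exposed to the same possible disaster. Each can pay to protect her own constituency. If all of them do so, voters may never learn whether the expense was justified. If one of them does not, her jurisdiction becomes a control group for those around it.

An epidemic provides an example. When all governments in a region impose a lockdown, each can claim to have averted a catastrophe. When one stays open, voters next door can test that claim. The electoral risk of acting therefore depends on who else acts, even if policies have no physical spillovers.

Fishman and Klunover (2020), henceforth FK, analyze a single incumbent, whose action conceals the state with an exogenous probability $y$. We place copies of their incumbent on a network and ask how likely the disaster must be before they act. Competent incumbents assess the risk with small errors. Throughout, $0<y<1$, disaster is less likely than not, and incompetent incumbents, if there are any, would not act in isolation.

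With backward looking voters and vanishing errors, competent incumbents behave like FK's, except that $y$ is divided by a number $k\geq2$. This number is the same in every jurisdiction, but it depends on the network and on the shape of the errors. We find all the values it can take. We then turn to independent errors, which can be far more restrictive. For instance, on a line of $n$ competent incumbents, correlated errors produce every $k\in[2,n]$, whereas the largest value produced by independent errors is $4\cos^2(\pi/(n+2))<4$.

After discussing related work, we set up the model in section 2. Sections 3 and 4 treat backward looking voters, with arbitrary and with independent errors. Section 5 treats forward looking voters, section 6 considers welfare, and section 7 concludes.

**Related Literature**

Voters compare jurisdictions in the yardstick competition model of Besley and Case (1995), and governments learn from each other's experiments in Callander and Harstad (2015). In Scharfstein and Stein (1990), decision makers conform in order to share the blame. Here they conform because a single dissenter produces the evidence against them.

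Our selection result uses the global games method of Carlsson and van Damme (1993) and Frankel et al. (2003). The latter prove limit uniqueness under strategic complementarity and show that the limit can depend on the errors. We adapt their argument, with an extra step because complementarity here depends on voters' equilibrium beliefs. Leister et al. (2022) study global games on networks with payoffs that are additive across neighbors. Rospuskova et al. (2026) require, as we do, that all neighbors act. They ask whether an efficient equilibrium exists when signals are shared on an infinite network.

The closest general result is due to Morris et al. (2023), who build on the sequential obedience condition of Morris et al. (2024). They characterize the outcomes selected by some, possibly correlated, error distribution in binary-action supermodular games, using lotteries over orderings of the players. Our Proposition 2 can be read as an explicit solution of such conditions for the present game. Their characterization does not tell which outcomes remain possible when errors must be independent. Propositions 3 and 4 address this, and are our main technical contribution.

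Proposition 4 draws on Shearer's (1985) form of the Lovász local lemma, in the lopsided version of Scott and Sokal (2005). The recursion we use on chordal graphs is closely related to Pegden's (2012), and our two-level errors resemble Usiskin's (1964) extremal nontransitive distributions. He et al. (2017) find that chordality governs the tightness of Shearer's bound when nonadjacent events depend on disjoint sets of variables. Their result does not apply here, since two nonadjacent incumbents both care about the error of a common neighbor.

## 2. The model

The jurisdictions $V=\{1,\dots,n\}$, $n\ge2$, form a connected undirected graph $\Gamma$. Let $N(i)$ be the set of neighbors of $i$, and let $d_i=|N(i)|$. Each jurisdiction has one incumbent and one voter.

The common state is $S=B$ with probability $p'$ and $S=G$ otherwise. The risk $p'$ has a continuous, strictly positive density $f$ on $[0,1]$, with mean $p$. The incumbents simultaneously choose to act ($a$) or not ($na$), each maximizing her probability of reelection. As in FK, a voter's utility is $1-p$ if his incumbent acts. Otherwise it is $1$ in state $G$ and $0$ in state $B$.

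Each incumbent is independently competent with probability $q\in(0,1]$, and her type is private. An incompetent incumbent has no information about $p'$. A competent one observes

$$x_i=p'+\sigma\varepsilon_i,\qquad \sigma>0 .$$

The vector $\varepsilon$ is independent of $p'$, $S$ and the types. Its distribution, the *error law*, may be any distribution with a density on $\mathbb R^n$.

Voter $i$ sees policies and outcomes at home and in $N(i)$. He therefore learns $S$ if any of these incumbents does not act. If they all act, $S$ stays hidden from him with probability $y$, independently of everything else.

**Timeline:** Nature draws $p'$, $S$, types and signals → incumbents choose policies → each voter learns $S$ or not → elections are held.

We maintain the following assumption.

**Assumption** *$0<y<1$ and $p<1/2$. If $q<1$, then $p<(1-y)/(2-y)$.*

## 3. Backward looking voters

FK's backward looking voter reelects the incumbent if her policy is the better one given what he knows on election day. If he learns $S$, he rewards $a$ in state $B$ and $na$ in state $G$. If he does not, let $p_i^{el}$ be his posterior probability of $B$. He then reelects with probability $r_i=1$, $1/2$ or $0$ as $p_i^{el}$ is above, equal to or below $p$.

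*Equilibrium.*

In an equilibrium, each incumbent best responds, whatever her type and signal, to the other incumbents' strategies and to $r_i$. Voters' beliefs follow Bayes' rule where it applies.

Let $Z_i$ be the indicator that all of $i$'s neighbors act. Her gain from acting is the conditional expectation, given her information, of

$$(1)\qquad 2p'-1+yZ_i(r_i-p').$$

If $r_i=1$, she knows $p'$, and she assigns probability $1/k$ to $Z_i=1$, she prefers to act when $p'$ exceeds

$$(2)\qquad t(k)=\frac{k-y}{2k-y}.$$

This increases from FK's threshold $t(1)$ toward $1/2$.

Let $w_i=q^{-d_i}$, so that all of $i$'s neighbors are competent with probability $1/w_i$. For $s\in\mathbb R^n$ define

$$z_i(s)=\Pr\big(\varepsilon_i-s_i<\varepsilon_j-s_j\ \text{ for all }j\in N(i)\big).$$

Suppose each competent $j$ uses a threshold $\tau+\sigma s_j$. For small $\sigma$, an incumbent $i$ who is exactly at her threshold believes that all her neighbors act with probability close to $z_i(s)/w_i$.

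***Proposition 1*** *Fix the network and the error law, and let voters be backward looking.*

*a. There is a unique $k>0$ such that, for some $s\in\mathbb R^n$,*

$$(3)\qquad z_i(s)=w_i/k\quad\text{for all }i .$$

*b. For every $\eta>0$ and all sufficiently small $\sigma$, an equilibrium exists, and every equilibrium has the following form. All $r_i$ equal $1$, and incompetent incumbents do not act. Competent incumbents act at all signals in $[t(k)+\eta,\,1-\eta]$ and at no signal in $[\eta,\,t(k)-\eta]$.*

Proofs are collected in the appendix. We say that the error law *selects* $k$. In the limit, competent incumbents act exactly when $p'>t(k)$, wherever they are in the network. Adding constants to the errors changes $s$ but not $k$, so nothing below depends on biased assessments.

A set of jurisdictions is *stable* if no two of its members are neighbors. Let $W=\sum_i w_i$ and

$$\chi=\min\Big\{\sum_I\mu_I:\ \mu_I\ge0,\ \ \sum_{I\ni i}\mu_I\ge w_i\text{ for all }i\Big\},$$

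where $I$ ranges over stable sets. When $q=1$, $W=n$ and $\chi$ is the fractional chromatic number of $\Gamma$.

***Proposition 2*** *The set of values of $k$ selected by error laws is exactly $[\chi,W]$.*

An incumbent at her threshold is sheltered from comparison only if she is more reluctant to act than all her neighbors. Two neighbors cannot both be in this position, which gives the lower bound. Someone must be in it, which gives the upper bound.

For example, let $q=1$ and let $\Gamma$ be the graph of a planar map. By the four color theorem, some error law yields a threshold of at most $(4-y)/(8-y)$, however many jurisdictions there are. Another yields $(n-y)/(2n-y)$.

## 4. Independent errors

The errors constructed for Proposition 2 are generally correlated. Suppose now that each incumbent has her own advisers, so that $\varepsilon_1,\dots,\varepsilon_n$ are independent, though not necessarily identically distributed. Let $K$ be the set of values selected by such laws.

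Let $\lambda$ be the Perron eigenvalue of the matrix whose $(i,j)$ entry is $w_i$ if $j\in N(i)\cup\{i\}$ and $0$ otherwise. When $q=1$, this is one plus the spectral radius of $\Gamma$.

***Proposition 3***

*a. Independent errors with the Gumbel distribution function $1-\exp(-e^u)$ select $\lambda$.*

*b. $K$ is a compact interval. If $\Gamma$ is complete, then $K=\{W\}$. Otherwise $\lambda$ lies in the interior of $K$.*

Thus one missing link is enough to make policy depend on the shape of the errors. To see how high the threshold can go, define for $U\subseteq V$ the alternating independence polynomial

$$Q_U(b)=\sum_{I\subseteq U\text{ stable}}\ \prod_{i\in I}(-b\,w_i),$$

where the empty set contributes $1$. Let $\beta$ be the smallest positive root of $Q_V$, which exists by Lemma 2 below. A graph is *chordal* if it has no induced cycle of length four or more. Trees and complete graphs are examples.

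***Proposition 4*** *$\max K\le1/\beta$, with equality if and only if $\Gamma$ is chordal.*

Under independence, an alarming signal received by one incumbent helps to shelter all her neighbors at once. Nonadjacent incumbents therefore cannot be made to take turns at being sheltered. The bound corresponds to their being sheltered independently of one another. This can be arranged on a chordal network, while a chordless cycle forces a strictly positive correlation.

***Corollary*** *Let $q=1$, and let all degrees lie between $d\geq1$ and $D\ge2$. Every $k\in K$ satisfies*

$$\frac{d+1}{1+\ln(d+1)}\ \le\ k\ \le\ \frac{D^D}{(D-1)^{D-1}}\ <\ eD .$$

*The bound $D^D/(D-1)^{D-1}$ is approached on trees of maximum degree $D$.*

Both ends of the interval in Proposition 2 can therefore require correlation. On large networks of bounded degree, $K$ stays bounded while $W=n$. On bipartite networks of large minimum degree, $\min K$ is large while $\chi=2$.

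The table shows the values for a line with $q=1$. There the polynomials satisfy $Q_n=Q_{n-1}-bQ_{n-2}$ with $Q_0=Q_{-1}=1$.

| Case | $k$ | Threshold for large $n$ and $y$ near 1 |
|---|---|---|
| Isolated incumbent (FK) | $1$ | $0$ |
| Lowest, arbitrary errors | $2$ | $1/3$ |
| Independent Gumbel errors | $1+2\cos\frac{\pi}{n+1}$ | $2/5$ |
| Highest, independent errors | $4\cos^2\frac{\pi}{n+2}$ | $3/7$ |
| Highest, arbitrary errors | $n$ | $1/2$ |

## 5. Forward looking voters

Let $q<1$, and let $q_i^c$ be the probability that incumbent $i$ is competent given that she chose policy $c$. FK's forward looking voter dismisses her if $q_i^c<q$, and otherwise votes as in section 3. FK's pooling result carries over to networks.

***Proposition 5*** *Let $q<1$ and let voters be forward looking. For every error law and every $\sigma$, an equilibrium exists, and in every equilibrium each incumbent chooses a single policy with probability one.*

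## 6. Voter Welfare

A policy chosen without information yields $1-p$, so this is the utility of a forward looking voter. By Proposition 1, the utility of a backward looking voter converges, as $\sigma\to0$, to

$$U_b(k)=1-p+q\int_{t(k)}^1(p'-p)f(p')\,dp' .$$

In FK's isolated jurisdiction it is $U_b(1)$.

***Proposition 6***

*a. $U_b(k)>1-p$ for every selected $k$.*

*b. If $p\le t(1)$, then $U_b$ is strictly decreasing on $[1,\infty)$. Every backward looking voter is then strictly worse off than in isolation, and the best error laws select $\chi$.*

*c. If $q=1$ and $p>t(1)$, some error law yields the voters' ideal threshold $p$ if and only if $\chi\le y(1-p)/(1-2p)\le n$.*

For rare disasters, then, the ability to compare jurisdictions harms backward looking voters. It exposes precautions that were justified when taken, and incumbents respond by taking fewer of them.

## 7. Conclusion

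When a neighbor's inaction reveals whether prevention was needed, FK's threshold keeps its form, with $y$ replaced by $y/k$. Under our assumptions we have found the full range of $k$. For independent errors we have found an upper bound and the networks on which it is attained. The exact value of $\min K$ in general, and of $\max K$ on networks that are not chordal, remain open.

**Appendix: Proofs**

Call $i$ a *local minimum* of $X\in\mathbb R^n$ if $X_i<X_j$ for all $j\in N(i)$. Thus $z_i(s)$ is the probability that $i$ is a local minimum of $\varepsilon-s$. Ties have probability zero, so $z$ is continuous and $\sum_i z_i\ge1$.

**Proof of Proposition 1:** We begin with a lemma that contains part a.

***Lemma 1*** *There is a pair $(k,s)$ satisfying (3). For any such pair and any $s'$,*

$$\min_i z_i(s')/w_i\ \le\ 1/k\ \le\ \max_i z_i(s')/w_i .$$

*In particular, $k$ is unique and $k\ge1$.*

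Proof: Consider the simplex $\{s\ge0:\sum_i s_i=L\}$. Map $s$ to the set of minimizers $s'$ of $\sum_i s_i'z_i(s)/w_i$ in the simplex. Kakutani's theorem gives an $s$ such that

$$z_i(s)/w_i=m:=\min_j z_j(s)/w_j\quad\text{whenever }s_i>0 .$$

Suppose some coordinate of $s$ is zero. As another is at least $L/n$, there is a nonempty proper set $H$ with $s_i-s_j\ge L/n^2$ for all $i\in H$ and $j\notin H$. Let $\delta=\Pr(\max_i\varepsilon_i-\min_i\varepsilon_i\ge L/n^2)$. Some $j\notin H$ has a neighbor in $H$, so $m\le z_j(s)\le\delta$. With probability at least $1-\delta$, the smallest coordinate of $\varepsilon-s$ is in $H$. Hence

$$1-\delta\le\sum_{i\in H}z_i(s)\le mW\le\delta W ,$$

which is false for large $L$. For such $L$, all $s_i$ are positive and $z_i(s)=mw_i$ for all $i$. Also $m>0$, since $\sum_i z_i\ge1$.

Finally, if $i$ maximizes $s_i'-s_i$, then $s_i'-s_j'\ge s_i-s_j$ for all $j$, so $z_i(s')\ge z_i(s)$. The reverse holds at a minimizer. QED

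Fix $(k,s)$ and write $t=t(k)$. It suffices to prove part b for small $\eta<t(1)/5$.

*Step 1: incompetent incumbents.* Expression (1) is at most $2p'-1+y(1-p')$. When $q<1$, its mean is negative by the Assumption. So incompetent incumbents never act.

*Step 2: extreme signals.* Extend $f$ by zero outside $[0,1]$. Given $x_i=x$, the law of $\varepsilon$ is its prior law reweighted by $f(x-\sigma\varepsilon_i)$. By dominated convergence,

$$E\sup_{x\in[\eta,1-\eta]}|f(x-\sigma\varepsilon_i)-f(x)|\to0\quad\text{as }\sigma\to0 .$$

Since $f$ is bounded away from zero, the conditional law converges in total variation to the prior, uniformly on $[\eta,1-\eta]$. Let $\pi_j(x)$ be the probability that a competent $j$ acts at signal $x$. The gain from acting is then

$$(4)\qquad \Delta_i(x)=2x-1+y(r_i-x)Y_i(x)+o(1),$$

where

$$Y_i(x)=\frac1{w_i}\,E\prod_{j\in N(i)}\pi_j\big(x+\sigma(\varepsilon_j-\varepsilon_i)\big)\in[0,1].$$

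Here and below, $o(1)$ is uniform in $x\in[\eta,1-\eta]$ and in strategies.

For any $r_i$ and $Y_i$, the main term of (4) lies between $(2-y)(x-1+t(1))$ and $(2-y)(x-t(1))$. For small $\sigma$, competent incumbents therefore act on $[1-t(1)+\eta,\,1-\eta]$ and do not act on $[\eta,\,t(1)-\eta]$.

*Step 3: voters.* Let $C_i$ be the event that $S$ is hidden from voter $i$. By Step 2,

$$\Pr(C_i)\ge yq^n\Pr\big(1-t(1)+2\eta<p'<1-2\eta\big)-o(1).$$

For small $\sigma$ this exceeds a constant $c>0$ that does not depend on $\eta$.

Suppose $r_i\le1/2$. On $[\eta,\,1/2-\eta]$, (4) gives $\Delta_i(x)\le(2-y)(x-1/2)+o(1)<0$. Thus $C_i$ and $p'<1/2-2\eta$ can occur together only if $p'<2\eta$ or $|x_i-p'|>\eta$. Consequently

$$p_i^{el}=E[p'\mid C_i]\ge\Big(\frac12-2\eta\Big)\Big(1-\frac{\Pr(p'<2\eta)+o(1)}{c}\Big).$$

For small $\eta$ and $\sigma$ this exceeds $p$, contradicting $r_i\le1/2$. So $r_i=1$.

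*Step 4: contagion.* Let $\varphi(x)=2x-1+y(1-x)/k$. It vanishes at $t$ and has slope at least $1$. Choose $\gamma>0$ with $|z_i(s\pm\gamma e_i)-z_i(s)|<\eta/4$ for all $i$, where $e_i$ is the $i$th unit vector.

Let $T$ be the smallest $\tau\ge t+\eta/2$ such that every competent $i$ acts throughout $(\tau+\sigma s_i,\,1-\eta]$. Since $r_i=1$, we have $\Delta_i(x)\ge2x-1+o(1)$, and so $T\le1/2+2\eta$.

Take $x\in(T+\sigma(s_i-\gamma),\,T+\sigma s_i]$. A competent neighbor $j$ acts if $\varepsilon_i-(s_i-\gamma)<\varepsilon_j-s_j$ and $x_j\le1-\eta$. The second condition fails with probability $o(1)$. Hence $Y_i(x)\ge1/k-\eta/4-o(1)$, and

$$\Delta_i(x)\ge\varphi(x)-\eta/4-o(1)\ge\eta/4-o(1)>0 .$$

Every competent $i$ thus acts on $(T-\sigma\gamma+\sigma s_i,\,1-\eta]$. By minimality, $T=t+\eta/2$.

Similarly, let $T'$ be the largest $\tau\le t-\eta/2$ such that no competent $i$ acts on $[\eta,\,\tau+\sigma s_i)$. By Step 2, $T'\ge t(1)-2\eta>3\eta$. Take $x\in[T'+\sigma s_i,\,T'+\sigma(s_i+\gamma))$. A neighbor $j$ acts only if $\varepsilon_i-(s_i+\gamma)<\varepsilon_j-s_j$ or $x_j<\eta$. Hence $Y_i(x)\le1/k+\eta/4+o(1)$ and $\Delta_i(x)\le-\eta/4+o(1)<0$. So $T'=t-\eta/2$. For small $\sigma$, this gives the stated form.

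*Step 5: existence.* Set all $r_i=1$, and let incompetent incumbents choose $na$. Gains are then nondecreasing in neighbors' strategies. Start from the profile in which nobody acts, and repeatedly let competent incumbents act exactly where their gain is positive. The strategies increase pointwise, and by bounded convergence their limits are mutual best responses.

Steps 2 and 4 apply to this profile for every small $\eta$. Therefore $p_i^{el}\to E[p'\mid p'>t]>p$ as $\sigma\to0$, which confirms $r_i=1$. QED

**Proof of Proposition 2:** Under (3), the set $J$ of local minima of $\varepsilon-s$ is almost surely nonempty and stable, and $\Pr(i\in J)=w_i/k$. The weights $\mu_I=k\Pr(J=I)$ show that $\chi\le k$. Also $1\le E|J|=W/k$.

Conversely, take optimal weights in the definition of $\chi$. By moving weight from sets to their subsets, we may assume $\sum_{I\ni i}\mu_I=w_i$ for all $i$. By optimality, the empty set receives no weight. The weights $\mu_{\{i\}}=w_i$ satisfy the same equalities and have total $W$. Mixing the two gives such weights, on nonempty stable sets, with any total $k\in[\chi,W]$.

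Draw $I$ with probability $\mu_I/k$, and set

$$\varepsilon_i=\operatorname{dist}_\Gamma(i,I)+u_i ,$$

where the $u_i$ are independent uniform variables on $(0,1)$. Each member of $I$ is a local minimum. Every other vertex has a neighbor closer to $I$, and so is not one. Hence $z_i(0)=w_i/k$. QED

**Proof of Proposition 3:** For a random vector $X$, let $A_i$ be the event that $i$ is a local minimum. Taking $X=\varepsilon-s$ in one direction, and $\varepsilon=X$, $s=0$ in the other, we obtain:

(5) $k\in K$ if and only if there are independent $X_1,\dots,X_n$ with densities such that $\Pr(A_i)=w_i/k$ for all $i$.

*Part a.* Let $v$ be a positive Perron eigenvector and $\Lambda_i=v_i+\sum_{j\in N(i)}v_j$, so that $w_i\Lambda_i=\lambda v_i$. With $s_i=\ln v_i$, the variables $X_i=\exp(\varepsilon_i-s_i)$ are independent exponentials with rates $v_i$. Hence $z_i(s)=v_i/\Lambda_i=w_i/\lambda$.

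*Part b.* If two error laws are within $\delta$ in total variation, Lemma 1 shows that their values of $1/k$ differ by at most $\delta$. Mixing marginals joins any two product laws by a continuous path of product laws. So $K$ is an interval, and it is bounded by Proposition 2.

To see that it is closed, replace each $X_i$ in (5) by $\bar F(X_i)$, where $\bar F$ is the average of the $n$ distribution functions. The new laws average to the uniform law on $[0,1]$, so each has a density bounded by $n$. The order of the variables is almost surely unchanged. The set of laws on $[0,1]$ with density at most $n$ is weakly compact. Each $\Pr(A_i)$ is weakly continuous on products of such laws, because ties are null. Thus $K$ is closed.

If $\Gamma$ is complete, there is exactly one local minimum, so $k=W$.

Otherwise, label the vertices so that $1$ and $2$ are nonadjacent and have a common neighbor. Choose a smooth $h\not\equiv0$, supported in $[1,2]$, that satisfies the finitely many linear conditions $\int h(u)e^{-\Lambda_iu}du=0$, $i\in V$. In part a, replace the survival functions of $X_1$ and $X_2$ by

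$$e^{-v_1u}\big(1+\delta h(u)\big)\qquad\text{and}\qquad e^{-v_2u}\big(1\pm\delta h(u)\big).$$

For small $\delta>0$ these still have positive densities on $(0,\infty)$. The probability

$$\Pr(A_1)=1-(\Lambda_1-v_1)\int_0^\infty e^{-\Lambda_1u}\big(1+\delta h(u)\big)\,du$$

is unchanged, and so is $\Pr(A_2)$.

For any other $i$, $\Pr(A_i)$ is the integral of $v_ie^{-\Lambda_iu}$ times the perturbation factors of those of $1,2$ that lie in $N(i)$. The terms linear in $\delta$ vanish. So $\Pr(A_i)$ changes only at common neighbors of $1$ and $2$, where it changes by $\pm\delta^2v_i\int h(u)^2e^{-\Lambda_iu}du$.

Take the plus sign and use the errors $\ln X_i$, whose joint density is everywhere positive. Then $z_i(0)\ge w_i/\lambda$ for all $i$, strictly for some $i$. Let $(k,s)$ solve (3) for this law. If $s$ is constant, then $z(s)=z(0)$, so $k<\lambda$. If not, some $i$ with maximal $s_i$ has a neighbor $j$ with $s_j<s_i$. Then $w_i/k=z_i(s)>z_i(0)\ge w_i/\lambda$, and again $k<\lambda$.

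The minus sign, with a minimal $s_i$, gives $k>\lambda$ in the same way. QED

**Proof of Proposition 4:** We use Harris's (1960) inequality: two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance. We also use the identity

$$(6)\qquad Q_{U\cup\{i\}}(b)=Q_U(b)-b\,w_i\,Q_{U\setminus N(i)}(b)\qquad(i\notin U).$$

The next lemma is standard (see Scott and Sokal, 2005).

***Lemma 2*** *$Q_V$ has a positive root, and $Q_U>0$ on $[0,\beta]$ for every $U\ne V$.*

Proof: Let $b$ be the smallest positive number at which some $Q_U$ vanishes. It exists because $Q_{\{i\}}(1/w_i)=0$. All the polynomials are nonnegative at $b$. Let $U$ be any minimal set with $Q_U(b)=0$, and note that $U\ne\emptyset$. If $U\ne V$, some $i\notin U$ has a neighbor in $U$. Then (6) gives $Q_{U\cup\{i\}}(b)<0$, which is impossible. So only $Q_V$ vanishes at $b$, and $b=\beta$. QED

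The inequality in the following lemma is an instance of Shearer's bound. We prove it because we also need the case of equality.

***Lemma 3*** *If $X$ and $k$ are as in (5), then $k\le1/\beta$. If $k=1/\beta$, then $A_i$ and $A_j$ are independent for all distinct nonadjacent $i,j$.*

Proof: Let $b=1/k$, and let $P_U$ be the probability that $U$ contains no local minimum. Then $P_\emptyset=1$ and $P_V=0$.

Let $i\notin U$, and let $O$ be the event that $U\setminus N(i)$ contains no local minimum. In the variables $(X_j)_{j\in N(i)}$, the event $A_i$ is nondecreasing and $O$ is nonincreasing. Among the other variables, $A_i$ depends only on $X_i$, and $O$ does not depend on $X_i$. Applying Harris's inequality conditionally on these other variables, and then integrating, gives $\Pr(A_i\cap O)\le\Pr(A_i)\Pr(O)$. Hence

$$(7)\qquad P_{U\cup\{i\}}\ge P_U-b\,w_i\,P_{U\setminus N(i)} .$$

Suppose $b\le\beta$, and evaluate all polynomials at $b$. Let $R=\max_{U\ne V}P_U/Q_U\ge1$, and let $U$ be a minimal maximizer. If $U\ne\emptyset$, choose $i\notin U$ with a neighbor in $U$. Minimality gives $P_{U\setminus N(i)}<RQ_{U\setminus N(i)}$. By (6) and (7),

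$$P_{U\cup\{i\}}>RQ_{U\cup\{i\}} .$$

If $U\cup\{i\}\ne V$, this contradicts the definition of $R$. Otherwise it contradicts $P_V=0\le Q_V$. So $U=\emptyset$ and $R=1$. Thus $P_U\le Q_U$ for every $U$, including $V$.

Induction on $|U|$, using (6) and (7), now gives $P_U=Q_U$ for all $U$. In particular $Q_V(b)=0$, so $b=\beta$. For nonadjacent $i,j$ we get $P_{\{i,j\}}=(1-bw_i)(1-bw_j)$, which is independence. QED

*Networks that are not chordal.* Since $K$ is compact, it suffices to show that any $X$ as in (5) has two nonadjacent vertices whose events are dependent.

Let $\ell_i\in[-\infty,\infty)$ be the essential infimum of $X_i$. Take an induced cycle of length at least four. Give the label $3$ to a vertex of the cycle with the smallest $\ell_i$, and the labels $1,2$ to its neighbors on the cycle. These two are nonadjacent. For $i=1,2$, let

$$g_i(u)=\Pr\big(X_i<u\text{ and }X_i<X_j\text{ for all }j\in N(i)\setminus\{3\}\big),$$

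so that $g_i(X_3)=\Pr(A_i\mid X_3)$. Each $g_i$ is nondecreasing, and $Eg_i(X_3)=w_i/k>0$. Moreover $g_i(u)\to0$ as $u\downarrow\ell_3$, because $X_i>\ell_i\ge\ell_3$ almost surely.

With positive probability, therefore, both $g_i(X_3)$ are strictly below their means. Also with positive probability both are at least their means, since these two events are nested and neither is null. For an independent copy $X_3'$ of $X_3$, it follows that

$$2\operatorname{Cov}\big(g_1(X_3),g_2(X_3)\big)=E\big[(g_1(X_3)-g_1(X_3'))(g_2(X_3)-g_2(X_3'))\big]>0 .$$

Given $X_3$, both $A_1$ and $A_2$ are nondecreasing in $-X_1$, $-X_2$ and all the remaining variables. By Harris's inequality, their conditional covariance is nonnegative. Their total covariance is thus strictly positive, and Lemma 3 gives $k<1/\beta$.

*Chordal networks.* The vertices of a chordal graph can be numbered so that the later neighbors of each vertex are pairwise adjacent (Fulkerson and Gross, 1965). Every $i<n$ then has a later neighbor. Otherwise the earliest vertex on a shortest path from $i$ to $n$ would be an interior vertex, and its two neighbors on the path would be adjacent.

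Mark each vertex $i$ independently with probability $u_i$. Let $M_i$ be the event that $i$ is marked and none of its earlier neighbors is. Its probability is

$$m_i(u)=u_i\prod_{j\in N(i),\ j<i}(1-u_j).$$

The events of adjacent vertices are disjoint. The events of the vertices in a stable set depend on disjoint sets of marks, since two vertices with a common earlier neighbor are adjacent. None of $M_1,\dots,M_i$ occurs exactly when none of $1,\dots,i$ is marked. Inclusion–exclusion therefore gives

$$(8)\qquad\prod_{j\le i}(1-u_j)=\sum_{I\subseteq\{1,\dots,i\}\text{ stable}}\ \prod_{j\in I}\big(-m_j(u)\big).$$

This is a polynomial identity, so it holds for all real $u$.

Solve $m_i(u)=\beta w_i$ successively for $u_1,u_2,\dots$. If $u_1,\dots,u_{i-1}\in(0,1)$, then $u_i>0$ is determined, and the right side of (8) equals $Q_{\{1,\dots,i\}}(\beta)$. By Lemma 2, $u_i<1$ for $i<n$, and $u_n=1$.

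Independently across $i$, draw $X_i$ uniformly from $(i,i+1)$ if $i$ is marked, and from $(3n-i,3n-i+1)$ if it is not. Vertex $n$ is always marked. An unmarked vertex has a later neighbor, whose value is lower in either case, so it is not a local minimum. A marked vertex is a local minimum exactly when no earlier neighbor is marked. Thus $\Pr(A_i)=\Pr(M_i)=\beta w_i$, and $1/\beta\in K$ by (5). QED

**Proof of the Corollary:** With unit weights, the infimum of $\beta$ over graphs of maximum degree at most $D$ is $(D-1)^{D-1}/D^D$, and it is approached by trees (Shearer, 1985; Scott and Sokal, 2005). Trees are chordal, so Proposition 4 gives the upper bound and its sharpness.

For the lower bound, take $X$ as in (5) and let $u=\ln(d+1)/(d+1)$. Let $\tau$ be the smallest number such that $\Pr(X_j\le\tau)\ge u$ for all $j$. Equality holds for some $i$. If this $i$ is a local minimum, then either $X_i\le\tau$, or the values at $i$ and at all its neighbors exceed $\tau$. Hence

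$$\frac1k\le u+(1-u)^{d+1}\le\frac{1+\ln(d+1)}{d+1}.\qquad\text{QED}$$

**Proof of Proposition 5:** Suppose that incumbent $i$ chooses each policy with positive probability. Then $q$ is a strict convex combination of $q_i^a$ and $q_i^{na}$. There are three cases.

- If $q_i^a<q$, acting never wins, whereas not acting wins in state $G$. So she never acts.
- If $q_i^{na}<q$, not acting never wins, whereas acting wins when $B$ is revealed. So she always acts.
- If both equal $q$, the voter behaves as in section 3. By Step 1 above, the incompetent type never acts, so $q_i^a=1>q$.

Each case is contradictory. An equilibrium is obtained when nobody acts and voters attribute action to incompetence. QED

**Proof of Proposition 6:** The function $\tau\mapsto\int_\tau^1(p'-p)f(p')\,dp'$ vanishes at $0$ and $1$, and has derivative $(p-\tau)f(\tau)$. It is therefore positive on $(0,1)$, uniquely maximized at $p$, and strictly decreasing on $[p,1]$. Since $t$ is strictly increasing and $k\ge\chi\ge2$, parts a and b follow. For part c, note that $t(k)=p$ is equivalent to $k=y(1-p)/(1-2p)$, and apply Proposition 2. QED

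**References**

Besley, T., Case, A., 1995. Incumbent behavior: Vote-seeking, tax-setting, and yardstick competition. *American Economic Review*, 85(1), pp.25-45.

Callander, S., Harstad, B., 2015. Experimentation in federal systems. *Quarterly Journal of Economics*, 130(2), pp.951-1002.

Carlsson, H., van Damme, E., 1993. Global games and equilibrium selection. *Econometrica*, 61(5), pp.989-1018.

Fishman, A., Klunover, D., 2020. To act or not to act? Political competition in the presence of a threat. arXiv:2010.03464.

Frankel, D.M., Morris, S., Pauzner, A., 2003. Equilibrium selection in global games with strategic complementarities. *Journal of Economic Theory*, 108(1), pp.1-44.

Fulkerson, D.R., Gross, O.A., 1965. Incidence matrices and interval graphs. *Pacific Journal of Mathematics*, 15(3), pp.835-855.

Harris, T.E., 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56(1), pp.13-20.

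He, K., Li, L., Liu, X., Wang, Y., Xia, M., 2017. Variable version Lovász local lemma: Beyond Shearer's bound. arXiv:1709.05143.

Leister, C.M., Zenou, Y., Zhou, J., 2022. Social connectedness and local contagion. *Review of Economic Studies*, 89(1), pp.372-410.

Morris, S., Oyama, D., Takahashi, S., 2023. Global game selections in binary-action supermodular games. Working paper.

Morris, S., Oyama, D., Takahashi, S., 2024. Implementation via information design in binary-action supermodular games. *Econometrica*, 92(3), pp.775-813.

Pegden, W., 2012. The lefthanded local lemma characterizes chordal dependency graphs. arXiv:1204.5922.

Rospuskova, O., Tamuz, O., Zhang, J., 2026. Local global games and network common learning. arXiv:2607.28821.

Scharfstein, D.S., Stein, J.C., 1990. Herd behavior and investment. *American Economic Review*, 80(3), pp.465-479.

Scott, A.D., Sokal, A.D., 2005. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118, pp.1151-1261.

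Shearer, J.B., 1985. On a problem of Spencer. *Combinatorica*, 5(3), pp.241-245.

Usiskin, Z., 1964. Max-min probabilities in the voting paradox. *Annals of Mathematical Statistics*, 35(2), pp.857-862.
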